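\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Non-monetary stable scheduling---an online approach to the core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several organizations pool $m$ identical machines and submit sequential, non-preemptive jobs, which wait until they are processed. We ask whether an online scheduler can ensure, without money, that no group of organizations would have been better off on its own machines.

The answer is positive when each organization measures a schedule by the amount of its work processed so far. For unit-size jobs we give a deterministic, greedy, polynomial-time online algorithm whose schedule is in the \emph{exact core at every moment}. For every workload and every time $T$, no coalition can process more work by $T$ for each of its members, even with hindsight. For jobs of arbitrary unknown sizes, the same algorithm achieves this up to an additive term $2m(P-1)$, where $P$ is the largest size. This term does not grow with time, and for greedy schedules it is optimal up to a constant factor. The algorithm sells machine time for virtual tokens and refunds the difference whenever the price later falls.

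For the time-weighted, strategy-proof utility of Skowron and Rzadca, we show that the best multiplicative stability factor of a deterministic online algorithm is a constant between $9/8$ and $6$. Here we allow additive terms of order $T$ for fixed $m$ and $P$, while the utility of a busy organization is of order $T^2$. The factor $6$ is achieved by fair share. For $m\ge 2/\epsilon$, a combination of the two algorithms has factor $1+\epsilon$ for work and $O(1/\epsilon)$ for the time-weighted utility, with additive terms of the same order in $T$ as before.
\end{abstract}

\noindent{\bf Keywords}: fair scheduling, core, cooperative game theory, multi-organization, online algorithms, competitive equilibrium.

\section{Introduction}

A computing consortium has no owner who could force its members to stay. Each organization brings machines and jobs, and any group of organizations could run a smaller consortium instead. The scheduler should give no group a reason to prefer that option. In cooperative game theory, the outcomes with this property form the \emph{core}. Reaching it is difficult for two reasons. Without money, an organization that lends its machines can be compensated only with machine time. Moreover, the scheduler does not know who will need that time, or when.

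Most guarantees in scheduling protect single participants. Generalized processor sharing~\cite{PG} reserves a rate for each user. In the multi-organization scheduling problem~\cite{DPRT}, no organization may do worse than it would alone. Skowron and Rzadca~\cite{SR} pointed out that the latter condition does not address coalitions. Motivated by stability, they proposed an online model without money, and an algorithm that follows the Shapley value. Their algorithm simulates all coalitions, and they proved that its outcome is hard to approximate. Among their open directions are other game-theoretic notions of fairness. As we will see, following the Shapley value does not secure stability, even against one organization (Proposition~\ref{prop:known}).

Dynamic sharing of a resource pool is studied in~\cite{FZCL,Karma,ZF}. These works obtain individual sharing incentives, strategy-proofness, or repayment of loans. In their model a demand that is not served at once is lost. Lin et al.~\cite{LOFBT} consider jobs that wait in queues, and give individual guarantees under stochastic arrivals. Pooled queues are known to have a non-empty core in the steady state when costs can be transferred~\cite{AH}.

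Another route to the core leads through markets. Equilibria of scheduling markets can be computed offline~\cite{DGMVY}. In online linear markets, an equilibrium can be approached when the goods are drawn from a distribution~\cite{GKP}, whereas adversarial arrivals force a logarithmic loss~\cite{ABJ}. Onyeze et al.~\cite{OLBT} obtain a logarithmic approximation of the core for public goods with stochastic values.

In this paper we show that in the model of~\cite{SR}, with processed work as the utility, neither a multiplicative loss nor a stochastic assumption is needed. We know of no earlier online scheduler without money that is stable against all coalitions on all workloads. The algorithm rests on one rule. Each organization receives one token per machine, once and for all, and \emph{a job is billed at the lowest price seen since its release}. When the price falls, past jobs become cheaper and the refunded tokens buy new ones. The schedule is irrevocable, but the prices that justify it are revised.

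\textbf{The results are as follows:}
\begin{enumerate}
\item For unit-size jobs, Algorithm \textsc{Refund} keeps the schedule in the core for work at all times. The same holds for any private values of the completed jobs, provided each organization's jobs must be started in their given order (Corollary~\ref{cor:unit}).
\item For arbitrary sizes, no coalition can gain more than $2m(P-1)$ units of work for each of its members (Theorem~\ref{thm:main}). The algorithm knows neither the sizes nor their maximum $P$. For $m\ge3$, no greedy algorithm, even an offline one, can guarantee less than $(m-1)(P-1)$ (Theorem~\ref{thm:additive}).
\item The queues are essential. If unserved jobs are lost, every deterministic online algorithm for $k$ organizations is unstable by a factor $\Omega(k)$ (Proposition~\ref{prop:perish}).
\item For the strategy-proof utility of~\cite{SR}, up to additive terms linear in time, fair share~\cite{KL} is stable within a factor of $6$, and no deterministic online algorithm achieves a factor below $9/8$ (Theorems~\ref{thm:psilower} and~\ref{thm:fs}). On sufficiently many machines, one algorithm has factor $1+\epsilon$ for work and $O(1/\epsilon)$ for this utility (Corollary~\ref{cor:hybrid}).
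\end{enumerate}

The step from prices to the core is the classical argument for competitive equilibria (see~\cite{DS}). Letting satisfied agents leave their budgets unspent is also standard~\cite{AD}. When all jobs are unit-size and released together, our algorithm reduces to Jefferson's method of apportionment~\cite{BY}. What is new is that a single schedule, built online, can be supported by prices at all times. Throughout, workloads are taken as given: we study secession, and make no claim about misreporting.

\section{Preliminaries}

\textbf{Organizations, machines, jobs}. We use the model of~\cite{SR}. There are $k$ organizations, and organization $u$ owns $m_u\ge1$ identical machines. A \emph{coalition} $\C$ is a non-empty set of organizations. It owns $m_\C=\sum_{u\in\C}m_u$ of the $m$ machines.

Time is divided into slots $1,2,\dots$. A job $J$ has a release slot $r(J)$ and a positive integer size $p(J)\le P$. If it is started in slot $s\ge r(J)$, it occupies one machine in slots $s,\dots,s+p(J)-1$, and one \emph{unit} of it is processed in each of them. The jobs of an organization form a sequence with non-decreasing release slots and are started in this order. A released job is \emph{waiting} until it is started. In examples, ``unlimited work'' means enough jobs to occupy all machines for the whole period considered.
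\medskip

\textbf{Algorithms, schedules}. An online algorithm learns of a job at the beginning of its release slot, and learns its size when it completes. A schedule is \emph{greedy} if no machine idles while a job waits. A \emph{schedule of coalition} $\C$ runs the jobs of $\C$ on the machines of $\C$, from slot $1$ on. It may be chosen offline and need not be greedy.

Algorithm \textsc{FairShare} gives a machine that is free in slot $t$ to a waiting organization $u$ with the smallest ratio $w_u(t-1)/m_u$, where $w_u$ is defined next.
\medskip

\textbf{Objectives}. The \emph{work} $w_u(T)$ is the number of units of $u$ processed in slots $1,\dots,T$. It is the organization's part of the resource utilization. The \emph{strategy-proof utility} of~\cite{SR}, denoted there by $\psi_{sp}$, is
\[
\psi_u(T)=\sum_{t=1}^{T}w_u(t).
\]
Thus a unit processed in slot $s\le T$ is worth $T-s+1$. We write $w'_u$ and $\psi'_u$ for the utilities in a schedule of a coalition.

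\begin{definition}
Let $f$ be $w$ or $\psi$. A schedule is \emph{$(\alpha,\Delta)$-stable for $f$ at time $T$} if for every coalition $\C$ and every schedule of $\C$ there is $u\in\C$ with
\[
f'_u(T)\le\alpha f_u(T)+\Delta .
\]
It is \emph{in the core} at time $T$ if it is $(1,0)$-stable. An algorithm is $(\alpha,\Delta)$-stable if its schedule is so on every instance and at every time. The term $\Delta$ may depend on $T$.
\end{definition}

As usual in games without transfers, a coalition objects only if all its members gain. One cannot allow indifferent members. Take three organizations with one machine each, one without jobs and two with unlimited work. In any schedule, one of the latter receives at most $3T/2$ units, and it would receive $2T$ together with the first.

\section{Stable scheduling based on refunds}

We first check that the known approaches do not reach the core. Algorithm \textsc{Ref} of~\cite{SR} serves a waiting organization with the largest difference $\phi_u-\psi_u$. Here $\phi$ is the Shapley value of the game that assigns to each coalition the total utility $\psi$ of its own schedule. For unit-size jobs this total is the same for all greedy schedules~\cite{SR}.

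\begin{proposition}\label{prop:known}
Let the jobs be unit-size. Under \textsc{Ref} and under \textsc{FairShare}, an organization may receive $\Omega(T)$ less work, and $\Omega(T^2)$ less utility $\psi$, than it would alone. If the machines are split evenly among the waiting organizations in each slot, then for even $k$ a coalition may multiply the work of each member by $k/8$.
\end{proposition}
\begin{proof}
Organizations $a,b,c$ own one machine each. Organization $a$ releases one job in each slot, $b$ releases unlimited work in slot $1$, and $c$ does so in slot $n+1$, where $n$ is a large multiple of $6$. By additivity, the increase of $\phi$ in slot $t$ is the Shapley value of the game of total work up to $t$. It equals $(t,\frac{3t}{2},\frac t2)$ for $t\le n$, and $(t,t+\frac n2,t-\frac n2)$ afterwards. In slots $2,\dots,n$ both algorithms prefer $a$ to $b$, so $w(t)=(t,2t,0)$ there.

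Next, \textsc{FairShare} gives all machines to $c$ for $n/3$ slots. Under \textsc{Ref}, after $c$ has held all machines for $\tau\le n/2$ slots, we have, up to $O(n)$,
\[
\phi_a-\psi_a=\frac{\tau^2}{2}\le\frac{n^2}{8},\qquad
\phi_c-\psi_c=\frac{n^2}{4}+\frac{n\tau}{2}-\tau^2\ge\frac{n^2}{4}.
\]
The three differences sum to zero, so $c$ holds all machines for $n/2$ slots. In both cases $a$ is not served for $\Omega(n)$ slots, while alone it would never wait.

For the last claim, let each organization own one machine. Half of them have unlimited work from the start. The $j$-th of the others releases unlimited work in slot $T-2^j+1$, and receives at most $2\cdot2^j$ units by time $T$. The coalition of these $k/2$ organizations can give it all of its machines for the first $2^{j-1}$ slots of this period.
\end{proof}

\begin{figure}[t]
\hrule\smallskip
\small
\textbf{Notation:}\\
$\pi_s$ --- the price of slot $s$, initially $\infty$.\\
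$e_M$ --- the estimate of a job's size on machine $M$, initially $1$.\\
$c(J)$ --- the number of units for which a started job $J$ is billed.\\
$\mathrm{bill}_u(q)=\sum_J c(J)\min(\pi_{r(J)},q)$, summed over the jobs of $u$ started so far.
\medskip

\textbf{In each slot $t$:}
\begin{enumerate}
\item For each job $J$ completed in slot $t-1$, on a machine $M$, set\\
$c(J)\leftarrow\min(c(J),p(J))$ and $e_M\leftarrow\max(e_M,p(J))$.
\item For each free machine $M$ in turn, hold an \emph{auction}:
\begin{enumerate}
\item If no job is waiting, leave $M$ idle. The \emph{outcome} is $0$.
\item Otherwise, each organization $u$ with a waiting job bids
\[
b_u=\max\{q\in[0,\pi_r]:\ \mathrm{bill}_u(q)+e_M\,q\le m_u\},
\]
where $r$ is the release slot of its first waiting job. Start on $M$ the first waiting job $J$ of a highest bidder, and set $c(J)\leftarrow e_M$. The \emph{outcome} is the highest bid.
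\item With $q$ denoting the outcome, set $\pi_s\leftarrow\min(\pi_s,q)$ for all $s\le t$.
\end{enumerate}
\end{enumerate}
\hrule
\caption{Algorithm \textsc{Refund}.}\label{fig:refund}
\end{figure}

Algorithm \textsc{Refund} is presented in Figure~\ref{fig:refund}. The bids are computed by the scheduler, and ties are broken arbitrarily. A bid is the highest price at which the organization can afford one more job, counting the refunds that this price would trigger. Since the size of the job is unknown, it is billed as if it were as long as the longest job completed on the same machine. An overestimate is later corrected, and an underestimate is forgiven. For unit-size jobs, $c(J)=e_M=1$ throughout.

Consider the three organizations from Proposition~\ref{prop:known}. After slot $n$ every past slot costs $\frac{1}{2n}$. Thus $b$ has spent its token, $a$ has spent half of it, and $c$ nothing. For the next $n$ slots, $a$ and $c$ share the machines in the ratio $1:2$. The loan made by $c$ is repaid by $b$, which used it, and $a$ is not delayed.

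\begin{theorem}\label{thm:main}
Algorithm \textsc{Refund} is $(1,\,2m(P-1))$-stable for work.
\end{theorem}

Intuitively, we show that the whole time of one machine costs at most one token, while an organization $u$ needs at least $m_u$ tokens to get noticeably more work. We use three invariants.
\begin{enumerate}
\item[(I1)] The price $\pi_s$ is the smallest outcome of the auctions held so far in slots $s$ or later, and is $\infty$ if there were none. Hence $\pi_1\le\pi_2\le\cdots$, and no price ever rises.
\item[(I2)] If $J$ is started in slot $s$, then from that moment on $\pi_{r(J)}=\pi_s<\infty$. Indeed, the winning bid is at most $\pi_{r(J)}\le\pi_s$, so both prices become equal to it. Later updates apply to both.
\item[(I3)] After each auction, $\sum_J c(J)\pi_{r(J)}\le m_u$, where the sum is over the started jobs of $u$. When $u$ wins, this follows from the definition of its bid. No other step increases the sum.
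\end{enumerate}

Fix $T$. From now on $\pi$ denotes the prices at the end of slot $T$, and we consider only auctions held up to then. For a job started with estimate $e$, let $c^*(J)=\min(e,p(J))$. Let $B_u$ be the sum of $c^*(J)\pi_{r(J)}$ over the jobs of $u$ started by slot $T$. By (I3), $B_u\le m_u$.

\begin{lemma}\label{lem:cheap}
For each machine $M$,
\[
\sum_{s=1}^{T-P+1}\pi_s\ \le\sum_{J\text{ started on $M$ by slot }T}c^*(J)\,\pi_{r(J)} .
\]
Consequently, $m\sum_{s=1}^{T-P+1}\pi_s\le\sum_uB_u\le m$.
\end{lemma}
\begin{proof}
Call a slot \emph{forgiven} if in this slot $M$ processes a job $J$ beyond its first $c^*(J)$ units. Call all other slots \emph{ordinary}. A job started with estimate $e$ has $\max(e,p(J))-e$ forgiven slots, which is exactly the amount by which it raises $e_M$. Hence a job started with estimate $e$ is preceded by exactly $e-1$ forgiven slots, and there are at most $P-1$ forgiven slots in total. In particular, at least $T-P+1$ of the first $T$ slots are ordinary.

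Let $j\le T-P+1$, and let $t\le T$ be the $j$-th ordinary slot. If $M$ idles in slot $t$, then its auction had outcome $0$, so $\pi_j\le\pi_t=0$. Otherwise $t$ is one of the first $c^*(J)$ slots of a job $J$, started in some slot $s$ with an estimate $e\ge c^*(J)$. There are $(s-1)-(e-1)$ ordinary slots before $s$, so $j\le s-e+c^*(J)\le s$. By (I1) and (I2), $\pi_j\le\pi_s=\pi_{r(J)}$.

Each job $J$ is used for at most $c^*(J)$ values of $j$, which proves the first claim. The second follows by summing over the machines.
\end{proof}

List the units of $u$ released by slot $T$ in the order of its jobs. The \emph{price of a unit} is the price of its release slot. By (I1), prices do not decrease along the list. Let $K_u(y)$ be the total price of the first $y$ units.

\begin{lemma}\label{lem:expensive}
If $u$ has released at least $y$ units by slot $T$, and $y\ge w_u(T)+m(P-1)+1$, then the $y$-th unit belongs to a job that is still waiting after slot $T$, and $K_u(y)\ge m_u$.
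\end{lemma}
\begin{proof}
After slot $T$ at most $m$ jobs are running, each with at most $P-1$ units left. So the started jobs of $u$ have fewer than $y$ units, which gives the first claim. If no auction has been held since the release of the $y$-th unit, its price is $\infty$ and we are done. Otherwise $u$ bid in the last auction.

Call an auction \emph{good} if $u$ bid in it, and this bid is at most the outcome of that auction and of every later one. The last auction is good. Consider the first good auction. Let $b$ be the bid of $u$ in it, $r$ the release slot of the first waiting job of $u$, and $e$ the estimate of the auctioned machine. Let $\pi^\circ$ and $c^\circ$ be the values of $\pi$ and $c$ just before this auction.

We claim that $b<\pi^\circ_r$. Otherwise $\pi^\circ_r=b<\infty$. By (I1), $b$ is then the outcome of an earlier auction, held in slot $r$ or later, and all auctions between the two have outcomes at least $b$. The job released in slot $r$ was waiting during that earlier auction. So $u$ bid in it, and bid at most $b$. Hence the earlier auction is good, a contradiction.

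Since $b<\pi^\circ_r$ and $\mathrm{bill}_u$ is continuous, the budget constraint in the definition of the bid is tight:
\begin{equation}\label{eq:tight}
\sum_{J\in S}c^\circ(J)\min(\pi^\circ_{r(J)},b)+e\,b=m_u ,
\end{equation}
where $S$ is the set of jobs of $u$ started before the auction. As the auction is good, $\pi_s\ge\min(\pi^\circ_s,b)$ for all $s$. In particular, each unit of $u$ outside $S$ has price at least $b$, because it is released in slot $r$ or later.

Let $x$ be the total size of the jobs in $S$, and let $R\subseteq S$ consist of those still running at the auction. Then $|R|\le m-1$, and $c^\circ(J)\le p(J)$ for $J\in S\setminus R$. Put
\[
d=e+\sum_{J\in R}\max\bigl(c^\circ(J)-p(J),\,0\bigr).
\]
Equation~\eqref{eq:tight} gives $m_u\le K_u(x)+d\,b$. By the end of slot $T$, all units of $S\setminus R$ and at least one unit of each job in $R$ are processed. All estimates are at most $P$, so
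\begin{align*}
x+d&=\sum_{J\in S\setminus R}p(J)+\sum_{J\in R}\max\bigl(c^\circ(J),p(J)\bigr)+e\\
&\le w_u(T)-|R|+|R|P+P\ \le\ w_u(T)+m(P-1)+1\ \le\ y .
\end{align*}
Therefore $K_u(y)\ge K_u(x)+d\,b\ge m_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a schedule of $\C$ has $w'_u(T)>w_u(T)+2m(P-1)$ for all $u\in\C$. Let $y_u$ be the number of units of $u$ that it processes in slots $s\le T-P+1$. The remaining slots hold at most $m(P-1)$ units, so $y_u\ge w_u(T)+m(P-1)+1$.

Any $y_u$ units of $u$ have total price at least $K_u(y_u)$. A unit processed in slot $s$ has price at most $\pi_s$, and the coalition processes at most $m_\C$ units in each slot. By Lemmas~\ref{lem:expensive} and~\ref{lem:cheap},
\begin{equation}\label{eq:chain}
m_\C\ \le\ \sum_{u\in\C}K_u(y_u)\ \le\ m_\C\sum_{s=1}^{T-P+1}\pi_s\ \le\ \frac{m_\C}{m}\sum_{v}B_v\ \le\ m_\C .
\end{equation}
All these inequalities are thus equalities, and $K_u(y_u)=B_u=m_u$ for each $u\in\C$.

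Take any $u\in\C$. As $B_u>0$, some started unit of $u$ has a positive price. The $y_u$-th unit comes after all units of the started jobs, so its price is positive too. The units of the started jobs have total price at least $B_u$, because $c^*(J)\le p(J)$. Hence $K_u(y_u)>B_u$, a contradiction.
\end{proof}

The algorithm never examines a coalition. The vector $\pi$ certifies stability against all of them at once.

\begin{proposition}
Algorithm \textsc{Refund} is greedy, and with exact arithmetic it handles slot $t$ in time polynomial in $m$ and $t$.
\end{proposition}
\begin{proof}
A machine is left idle only when no job waits. Up to slot $t$ there are at most $mt$ auctions, and all values $c(J)$ and $e_M$ are at most $t$. The function $\mathrm{bill}_u$ is piecewise linear with at most $t+1$ pieces. So a bid is either a current price, or an integer combination of $1$ and the current prices divided by a positive integer not exceeding $(mt+1)t$. Each auction therefore multiplies the common denominator of the finite prices by at most this number. These prices are at most $m$, so all numbers have polynomial length.
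\end{proof}

\subsection{Special case: unit-size jobs}

For $P=1$ the additive term vanishes. The guarantee then depends only on how organizations rank the outcomes, so the scheduler does not need to know what the jobs are worth. We also get envy-freeness up to one job, by the usual argument from prices (cf.~\cite{Bud}).

\begin{corollary}\label{cor:unit}
For unit-size jobs, the schedule of \textsc{Refund} has the following properties at every time $T$.
\begin{enumerate}
\item It is in the core for work.
\item For any non-negative values of the jobs, no coalition can increase, for each member, the total value of its jobs completed by $T$.
\item If $m_u\ge m_v$, then $u$ could not complete more than $w_u(T)+1$ of its jobs in the machine slots given to $v$ up to $T$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main}. In every schedule the completed jobs of $u$ form a prefix of its sequence. A larger value thus requires more jobs, which gives the second claim. By (I2), the machine slots given to $v$ have total price $B_v\le m_u$. If $w_u(T)+2$ jobs of $u$ fit into them, then $K_u(w_u(T)+2)\le m_u$. However, $K_u(w_u(T)+1)\ge m_u$ by Lemma~\ref{lem:expensive}, and so the next unit has a positive price. This is a contradiction.
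\end{proof}

\section{Limits of stability}

One might hope that the additive term for a small organization could depend only on its own number of machines. It cannot, even offline.

\begin{theorem}\label{thm:additive}
For all $m\ge3$ and $P\ge2$ there are a time $T$ and an instance, with one machine per organization, in which no greedy schedule is $(1,\Delta)$-stable for work at time $T$ with $\Delta<(m-1)(P-1)$.
\end{theorem}
\begin{proof}
Let $n=m^3$ and $T=(n+1)P$. Organizations $1,\dots,m-1$ release unlimited work in slot $1$, in jobs of size $P$. Organization $m$ releases $(m-1)(P-1)$ unit-size jobs in slot $nP+2$. A greedy schedule starts long jobs on all machines in slots $1,P+1,\dots,nP+1$. By time $T$ it completes $m(n+1)$ long jobs, and $w_m(T)=0$.

Let $\C$ contain all organizations except one with the most completed jobs. The number of long jobs completed for the members of $\C$ is at most
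\[
m(n+1)\frac{m-2}{m-1}=(n+1)(m-1)-\frac{n+1}{m-1}\le n(m-1)-m(m-2).
\]
On its own, $\C$ can complete $n(m-1)$ long jobs in the first $nP$ slots. So it can give $m$ additional jobs to each of its $m-2$ members with long jobs. In slots $nP+2,\dots,T$ it processes all jobs of organization $m$. Every member gains at least $(m-1)(P-1)$ units.
\end{proof}

Theorem~\ref{thm:main} also relies on the fact that jobs wait. The picture changes when unserved demand is lost, as it is in~\cite{FZCL,Karma,ZF}.

\begin{proposition}\label{prop:perish}
Suppose that jobs are unit-size and are lost unless processed in their release slot. For even $k$, no deterministic online algorithm is $(k/8,0)$-stable for work.
\end{proposition}
\begin{proof}
Each organization owns one machine and is initially active. For $j=1,\dots,k/2$, phase $j$ lasts $k^j$ slots, in each of which every active organization releases $k$ jobs. After the phase, an active organization $u_j$ that was served least in it becomes inactive forever. It received fewer than $2k^j$ units in phase $j$, and the earlier phases have total capacity below $2k^j$. Its final work is thus below $4k^j$. The coalition $\{u_1,\dots,u_{k/2}\}$ can give all its machines to $u_j$ in phase $j$, which yields $\frac k2k^j$ units.
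\end{proof}

\section{Stable scheduling with strategy-proof utility}

Since $w_u(T)=\psi_u(T)-\psi_u(T-1)$, the preceding results concern the rate at which the utility $\psi$ grows. For $\psi$ itself, the exact core is out of reach of deterministic online algorithms.

\begin{theorem}\label{thm:psilower}
For every $\alpha<9/8$ there is a system in which no deterministic online algorithm is $(\alpha,o(T^2))$-stable for $\psi$, even for unit-size jobs.
\end{theorem}
\begin{proof}
Choose $k$ with $\frac{9(k-1)}{8k}>\alpha$ and $k\ge2$. Let $n$ be even and $T=2n$. Each of $k$ organizations owns one machine and releases $n$ jobs in slot $1$. Let $a$ minimize $\psi_a(n)$, so that $\psi_a(n)\le n(n+1)/2$. In slot $n+1$ every other organization releases $2n$ jobs. Let $b\ne a$ minimize $\psi_b(T)$. The utilities at time $T$ sum to at most $kn(2n+1)$, so
\[
\psi_a(T)\le\tfrac32n^2+O(n),\qquad \psi_b(T)\le\tfrac{2k}{k-1}n^2+O(n).
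\]
The coalition $\{a,b\}$ gives both machines to $a$ for $n/2$ slots, and then to $b$. This yields $\psi'_a(T)\ge\frac74n^2$ and $\psi'_b(T)\ge\frac94n^2$. Each of these exceeds $\alpha$ times the original utility by $\Omega(T^2)$.
\end{proof}

Nevertheless, a factor independent of the number of organizations is possible, and \textsc{FairShare} achieves it. We prove a form of this statement in which \textsc{FairShare} controls only some of the machines.

\begin{theorem}\label{thm:fs}
Suppose that a set $H$ of $h\ge1$ machines follows \textsc{FairShare}, and the other machines take waiting jobs by any rule. Then the schedule is $(2+4m/h,\ 4m^3PT/h)$-stable for $\psi$ at every time $T$. In particular, \textsc{FairShare} is $(6,\,4m^2PT)$-stable for $\psi$.
\end{theorem}

Intuitively, a unit loses about half of its worth or less if it is delayed by at most half of the remaining time. We put prices on the slots to account for the units that are delayed more.

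Fix $T$. Define the \emph{level} $\ell_t$ to be $\infty$ if a machine of $H$ idles in slot $t$. Otherwise it is the largest ratio $w_v(t-1)/m_v$ of an organization $v$ that starts a job on $H$ in slot $t$, or $0$ if there is none. By the definition of \textsc{FairShare},
\begin{equation}\label{eq:level}
\ell_t\le w_u(t-1)/m_u\quad\text{if a job of $u$ waits throughout slot $t$.}
\end{equation}
For $s\le T$ let
\[
d_s=T-s+1,\qquad \bar s=\Bigl\lfloor\frac{s+T}{2}\Bigr\rfloor,\qquad I_s=\{s,\dots,\bar s\},\qquad
\rho_s=\frac{1}{mP+\max_{t\in I_s}\ell_t},
\]
where $1/\infty=0$. Both $|I_s|$ and $T-\bar s+1$ are at least $d_s/2$.

\begin{lemma}\label{lem:rho}
$\sum_{s=1}^{T-2P}\rho_s\le 2m/h$.
\end{lemma}
\begin{proof}
For $0<x<\max_s\rho_s$, let $s(x)$ be the first slot with $\rho_s>x$. It is non-decreasing in $x$. Let $D_v(x)$ be the total size of the jobs that $v$ starts on $H$ during $I_{s(x)}$. For larger $x$ put $D_v(x)=0$.

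No machine of $H$ idles during $I_{s(x)}$, and on each of them a job started earlier takes fewer than $P$ of these slots. Hence $\sum_vD_v(x)\ge h(d_{s(x)}/2-P)$. The number of slots $s\le T-2P$ with $\rho_s>x$ is at most $\max(d_{s(x)}-2P,0)$, and so at most $\frac2h\sum_vD_v(x)$. Integrating over $x$ gives
\[
\sum_{s=1}^{T-2P}\rho_s\le\frac2h\sum_v\int_0^\infty D_v(x)\,dx .
\]
It remains to show that the integral for $v$ is at most $m_v$.

Take $x'$ with $D_v(x')>0$, and let $t$ be the last slot of $I_{s(x')}$ in which $v$ starts a job on $H$. For $x\le x'$ the window $I_{s(x)}$ ends no later than $I_{s(x')}$. So all jobs counted in $D_v(x)$ are started by slot $t$. At most $m$ of them are not completed before slot $t$. Therefore
\[
D_v(x)\le w_v(t-1)+mP\le m_v(\ell_t+mP)\le\frac{m_v}{\rho_{s(x')}}<\frac{m_v}{x'} .
\]
Thus $\int_0^{x'}D_v(x)\,dx\le m_v$. Taking the supremum over such $x'$ finishes the proof.
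\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fs}]
Fix a schedule of a coalition $\C$. For each unit that it processes in a slot $s\le T-2P$, charge $\rho_s$ to the owner. By Lemma~\ref{lem:rho} the charges sum to at most $2m\,m_\C/h$. So some $u\in\C$ is charged at most $2m\,m_u/h$.

Consider a unit of $u$ that the coalition processes in a slot $s\le T$, where it is worth $d_s$. Call it \emph{late} if $s\le T-2P$ and, in the schedule of the whole system, its job is not started by slot $\bar s$.

Suppose that the unit is not late, and let $z\ge0$ be its contribution to $\psi_u(T)$. Either $d_s\le2P$, or the unit is processed by slot $\bar s+P-1$ and $z\ge d_s/2-P$. In both cases $d_s\le2z+2P$. There are at most $mT$ such units, so together they contribute at most $2\psi_u(T)+2mPT$ to $\psi'_u(T)$.

If the unit is late, its job waits throughout $I_s$. By~\eqref{eq:level}, $\rho_s>0$ and $1/\rho_s\le mP+w_u(\bar s)/m_u$. Also, $\psi_u(T)\ge(T-\bar s+1)\,w_u(\bar s)\ge d_s\,w_u(\bar s)/2$. Hence
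\[
d_s\le\rho_s\Bigl(mPT+\frac{2\psi_u(T)}{m_u}\Bigr).
\]
The values $\rho_s$ of the late units sum to at most $2m\,m_u/h$. Adding the two kinds of units, we get
\[
\psi'_u(T)\le\Bigl(2+\frac{4m}{h}\Bigr)\psi_u(T)+2mPT+\frac{2m^2m_uPT}{h},
\]
and the last two terms sum to at most $4m^3PT/h$.
\end{proof}

The two algorithms can serve the same queues side by side. Setting aside a part of the resource for a second rule is a familiar device in online allocation (see, e.g.,~\cite{BGGJ}).

\begin{corollary}\label{cor:hybrid}
Let $0<\epsilon\le1$ and $m\ge2/\epsilon$. There is a greedy, polynomial-time online algorithm that is both $(1+\epsilon,\ 4mP)$-stable for work and $(2+16/\epsilon,\ 16m^2PT/\epsilon)$-stable for $\psi$.
\end{corollary}
\begin{proof}
Run \textsc{FairShare} on $h=\lfloor\epsilon m/2\rfloor\ge\epsilon m/4$ machines, with $w_u$ counting the work on all machines. Run \textsc{Refund} on the others, and do not bill the jobs started by \textsc{FairShare}. The claim for $\psi$ is Theorem~\ref{thm:fs}.

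Let $\gamma=m/(m-h)\le1+\epsilon$. The first claim of Lemma~\ref{lem:cheap} holds for each of the $m-h$ machines of \textsc{Refund}, so $\sum_{s\le T-P+1}\pi_s\le\gamma$. The proof of Lemma~\ref{lem:expensive} applies unchanged, with $c^\circ(J)=0$ for the unbilled jobs.

Given a schedule of $\C$, define $y_u$ as in the proof of Theorem~\ref{thm:main}. By the second inequality in~\eqref{eq:chain}, some $u\in\C$ has $K_u(y_u)\le\gamma m_u$. Let $z=w_u(T)+m(P-1)+1$. If $y_u\ge z$, then $K_u(y_u)\ge\frac{y_u}{z}K_u(z)\ge\frac{y_u}{z}m_u$, because prices do not decrease along the list of units. So $y_u\le\gamma z$ in any case, and
\[
w'_u(T)\le\gamma z+m(P-1)\le(1+\epsilon)w_u(T)+4mP .\qedhere
\]
\end{proof}

\section{Conclusions}

When jobs wait in queues and organizations value the work done for them, a consortium on identical machines can be stable against all coalitions without money and without knowledge of the future. For unit-size jobs, billing each job at the lowest price since its release keeps the schedule in the exact core at all times. For other sizes the error is independent of time, and is of the smallest order possible for greedy schedules. For the strategy-proof utility, the best deterministic online factor, up to additive terms linear in time, lies between $9/8$ and $6$.

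Several questions remain. The first is the exact value of this factor. We have not bounded the factor of \textsc{Refund} alone for $\psi$, and we do not know whether a constant factor for $\psi$ is compatible with factor exactly $1$ for work. It would also be useful to know how much stability survives when organizations time their submissions strategically, and when jobs need several machines at once.

\end{document}
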